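# Quadratic Convergence of Differential Dynamic Programming with an Imaginary Shift under a Local Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Murray and Yakowitz proved that differential dynamic programming (DDP) converges quadratically to a minimizing policy with nonsingular Hessian. We remove both minimality and nonsingularity, at the price of one safeguard. When a stagewise matrix is nearly singular, all these matrices are shifted by the imaginary number $i\sqrt{c\|\nabla V\|}$, where $V$ is the objective and $c>0$ is a parameter. The iteration never breaks down, and its cost is linear in the number of stages. For data with locally Lipschitz second derivatives, we prove the following. (i) Started near any stationary policy at which the gradient satisfies a local error bound, the iterates converge quadratically to a nearby stationary policy, with a constant depending on the limit. (ii) For large $c$, the error bound is necessary even for the iteration to halve the distance to the stationary set throughout a neighborhood. (iii) A shift depending only on $t=\|\nabla V\|$ gives a quadratic error estimate at all stationary policies with nonsingular Hessian if and only if its real part is $O(t)$ and its imaginary part has exact order $\sqrt t$.

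Without a safeguard, DDP can fail at a saddle point with nonsingular Hessian. As an application of (i), we obtain local quadratic convergence under state and control constraints from second-order sufficiency, with no constraint qualification or strict complementarity.

**Key Words.** Optimal control, differential dynamic programming, quadratic convergence, error bounds, nonisolated solutions, saddle points.

## 1. Introduction

Let a policy $u=(u_1,\ldots,u_n)$ of real control vectors generate real state vectors through

$$x_{k+1}=f_k(x_k,u_k),\qquad 1\le k<n,\qquad x_1\text{ given},\tag{1}$$

and let its cost be

$$V(u)=\sum_{k=1}^n L_k(x_k,u_k).\tag{2}$$

Throughout, $L_k$ and $f_k$ have locally Lipschitz second derivatives. Norms are Euclidean or spectral. We write

$$g=\nabla V,\qquad H=\nabla^2V,\qquad S=\{u:g(u)=0\},\qquad d(u)=\operatorname{dist}(u,S).$$

The *error bound* holds at a stationary policy $u^*\in S$ if, for some constant $C$,

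$$d(u)\le C\|g(u)\|\qquad\text{for all }u\text{ near }u^*.\tag{3}$$

Murray and Yakowitz (Ref. 1, Theorem 4.1) established the quadratic convergence of DDP when $H(u^*)$ is nonsingular. Under their standing assumptions $u^*$ is a local minimum, so that $H(u^*)$ is positive definite. Our aim is to assume only (3). This admits manifolds of minimizers, which arise when there are redundant controls. It also admits saddle points, isolated or not, which arise from zero-sum games and from Lagrangians.

The algorithm needs some change for this purpose: Example 5.1 has a saddle point with nonsingular Hessian to which no infinite sequence of ordinary DDP iterates converges. We add an imaginary shift to the matrices inverted in the backward run, and only when one of them is nearly singular. With a small enough tolerance, the shift is never used near a minimum with nonsingular Hessian. Our theorem therefore contains that of Ref. 1.

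Section 2 defines the iteration, and Section 3 puts it in matrix form. Section 4 proves the convergence theorem and its converse. Section 5 uses examples to determine which shifts can work. Section 6 treats constraints and distant starting policies.

DDP is due to Mayne (Ref. 2). Its quadratic convergence was proved again by Liao and Shoemaker (Ref. 3), and stagewise implementations of Newton's method itself were found by Pantoja (Ref. 4) and by Dunn and Bertsekas (Ref. 5). Quadratic convergence has since been extended to dynamic games with invertible Jacobian (Ref. 6) and to the perturbed optimality conditions of an interior-point method (Ref. 7). Xu, Gould, and Shames (Ref. 8) prove it for equality constraints whose control Jacobian has full row rank at every stage, under a stagewise definiteness condition. Parilli, Martinez, and Mastalli (Ref. 9) handle rank-deficient equality constraints by null-space factorizations within a Newton step. For nonisolated minima, the closest result is that of Roulet, Srinivasa, Fazel, and Harchaoui (Ref. 10). They prove local quadratic convergence of a Gauss–Newton form of DDP when the controls carry no cost, the linearized dynamics are surjective, and the state costs are self-concordant. We know of no convergence theorem for a DDP method under (3) alone.

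Two ideas are borrowed from elsewhere. For general equations, the Levenberg–Marquardt method converges quadratically under an error bound, as shown by Yamashita and Fukushima (Ref. 11) and, with damping equal to the residual norm, by Fan and Yuan (Ref. 12). Our Lemma 4.2 follows their pattern. The device of shifting a small denominator by an imaginary number and keeping the real part is used in quantum chemistry (Ref. 13). The Levenberg–Marquardt theory does not cover DDP, which weights the curvature of the dynamics by the gradient of its value model and applies feedback to the exact state. Both features bring in the inverses of all trailing principal blocks of the Hessian, and (3) gives no control over these blocks.

## 2. Description of the Shifted DDP Algorithm

Let $\bar u$ be the nominal policy and $\bar x$ its trajectory. Derivatives written without arguments are evaluated there. Put $f_n=0$ and

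$$A_k=(f_k)_x,\qquad B_k=(f_k)_u,\qquad F_k=[A_k\ \ B_k],\qquad t=\|g(\bar u)\|.$$

The costates $\pi_k$ and the blocks $g_k$ of the gradient are given by $\pi_{n+1}=0$ and

$$\pi_k=(L_k)_x+A_k^T\pi_{k+1},\qquad g_k=(L_k)_u+B_k^T\pi_{k+1}.\tag{4}$$

Fix a shift $z\in\mathbb C$. Transposition never includes complex conjugation. The *backward run* starts from $p_{n+1}=0$, $P_{n+1}=0$ and computes, for $k=n,\ldots,1$,

$$W_k=\nabla^2L_k+\sum_j(\operatorname{Re}p_{k+1})_j\nabla^2f_k^j,\tag{5}$$

$$\begin{bmatrix}Q_x\\Q_u\end{bmatrix}=\nabla L_k+F_k^Tp_{k+1},\qquad
\begin{bmatrix}Q_{xx}&Q_{xu}\\Q_{ux}&Q_{uu}\end{bmatrix}=W_k+F_k^TP_{k+1}F_k,\tag{6}$$

$$M_k=Q_{uu}+zI,\qquad \alpha_k=-M_k^{-1}Q_u,\qquad \beta_k=-M_k^{-1}Q_{ux},\tag{7}$$

$$p_k=Q_x+Q_{xu}\alpha_k,\qquad P_k=Q_{xx}+Q_{xu}\beta_k.\tag{8}$$

Here $f_k^j$ is the $j$th component of $f_k$. We call $M_k$ the *pivot* of stage $k$. The stage can be completed when its pivot is nonsingular.

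The *forward run* starts from $x_1^+=x_1$, $\eta_1=0$ and computes, for $k=1,\ldots,n$,

$$w_k=\alpha_k+\beta_k(x_k^+-\bar x_k+i\eta_k),\qquad u_k^+=\bar u_k+\operatorname{Re}w_k,\tag{9}$$

$$x_{k+1}^+=f_k(x_k^+,u_k^+),\qquad \eta_{k+1}=A_k\eta_k+B_k\operatorname{Im}w_k.\tag{10}$$

The problem functions are evaluated only at real points, and $x^+$ is the exact trajectory of the real policy $u^+$. For $z=0$, all quantities are real, $\eta=0$, and (5)–(10) is the ordinary DDP step of Ref. 1.

**The Iteration $T$.** Choose $c>0$ and a tolerance $\kappa\in(0,\infty]$. If $t=0$, put $T(\bar u)=\bar u$. Otherwise, attempt the backward run with $z=0$. If every pivot has least singular value at least $\kappa$, keep $z=0$. If some pivot fails this test, restart the run with

$$z=i\lambda,\qquad \lambda=\sqrt{ct}.\tag{11}$$

Perform the forward run, and put $T(\bar u)=u^+$.

The choice $\kappa=\infty$ means that the shift is always used. A step requires (4), at most two backward runs, and one forward run. For bounded state and control dimensions it costs $O(n)$ operations, and it uses the same derivatives as ordinary DDP.

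## 3. Matrix Form of the Iteration

Suppose that stages $n,\ldots,k+1$ have been completed, so that $W_k,\ldots,W_n$ are defined. Given complex vectors $\xi$ and $w=(w_k,\ldots,w_n)$, let $\xi_k=\xi$, $y_j=(\xi_j,w_j)$, and $\xi_{j+1}=F_jy_j$. By (4),

$$\begin{aligned}J_k(\xi,w)&:=\sum_{j=k}^n\left(\nabla L_j^Ty_j+\tfrac12y_j^TW_jy_j\right)\\
&=\pi_k^T\xi+g_{[k]}^Tw+\tfrac12\xi^TE_k\xi+w^TG_k\xi+\tfrac12w^TK_kw,\end{aligned}\tag{12}$$

where $g_{[k]}=(g_k,\ldots,g_n)$. This defines matrices $E_k,G_k,K_k$, with $E_k$ and $K_k$ symmetric. All three are *real*, because of the real part in (5).

Let $H_k$ be the Hessian of $V$ with respect to $(u_k,\ldots,u_n)$, so that $H_1=H$. If $\operatorname{Re}p_{j+1}$ is replaced by $\pi_{j+1}$ in each $W_j$, then $K_k$ becomes $H_k$. To see this classical fact, add the vanishing terms $\pi_{j+1}^T(f_j(x_j,u_j)-x_{j+1})$ to (2), with the costates frozen, and differentiate twice. By (4), the second derivatives of the states have zero coefficients.

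The matrices $K_k$ and $G_k$ depend linearly on the $W_j$. Hence, for $\bar u$ in a compact set,

$$\|K_k-H_k\|\le C\omega_k,\qquad \|G_k\|\le C(1+\omega_k),\qquad
\omega_k:=\max_{k<j\le n+1}\|\operatorname{Re}p_j-\pi_j\|,\tag{13}$$

with $C$ independent of $z$. Note that $\omega_n=0$. Whenever the inverse exists, put

$$R_k=\operatorname{Re}\,(K_k+zI)^{-1}.$$

Finally, write $\delta u=u^+-\bar u$, $\delta x=x^+-\bar x$, and

$$r_k=\delta x_{k+1}-A_k\delta x_k-B_k\delta u_k .$$

**Lemma 3.1.** If stages $n,\ldots,k+1$ have been completed, then $M_k$ is nonsingular if and only if $K_k+zI$ is. In particular, the backward run never breaks down when $\operatorname{Im}z\ne0$. At every completed stage,

$$\operatorname{Re}p_k=\pi_k-G_k^TR_kg_{[k]}.\tag{14}$$

If all stages are completed, then

$$\delta u=s-\sum_{k=2}^n\iota_kR_kG_kr_{k-1},\qquad s:=-R_1g,\tag{15}$$

where $\iota_k$ inserts zero blocks at stages $1,\ldots,k-1$.

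**Proof.** Let $\phi_j(\xi)=p_j^T\xi+\frac12\xi^TP_j\xi$ and $v_j=w_j-\alpha_j-\beta_j\xi_j$. The matrices $P_j$ and $M_j$ are symmetric. At a completed stage, (6)–(8) give

$$\nabla L_j^Ty_j+\tfrac12y_j^TW_jy_j+\tfrac z2w_j^Tw_j+\phi_{j+1}(\xi_{j+1})
=\phi_j(\xi_j)+\tfrac12v_j^TM_jv_j-\tfrac12\alpha_j^TM_j\alpha_j.\tag{16}$$

Sum over $j>k$, add the terms of stage $k$, and compare the parts quadratic in $w$ at $\xi=0$. This yields

$$K_k+zI=N_k^T\operatorname{diag}(M_k,\ldots,M_n)N_k,\tag{17}$$

where $N_kw=(w_k,\,w_{k+1}-\beta_{k+1}\xi_{k+1},\ldots,w_n-\beta_n\xi_n)$. The matrix $N_k$ is unit lower triangular, which proves the equivalence. Since $K_k$ is real and symmetric, $K_k+zI$ is nonsingular for nonreal $z$.

If stage $k$ is also completed, sum (16) over $j\ge k$. The unique stationary point of $J_k(\xi,w)+\frac z2w^Tw$ with respect to $w$ is then given by $v_k=\cdots=v_n=0$, and the stationary value is $\phi_k(\xi)$ plus a constant. Comparison with (12) shows that the feedback law $w_j=\alpha_j+\beta_j\xi_j$, applied to the linearized dynamics from $\xi_k=\xi$, produces

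$$w=-(K_k+zI)^{-1}(g_{[k]}+G_k\xi).\tag{18}$$

It also shows that $p_k=\pi_k-G_k^T(K_k+zI)^{-1}g_{[k]}$. The real part of this identity is (14).

In the forward run, the vectors $\xi_k=\delta x_k+i\eta_k$ satisfy

$$\xi_1=0,\qquad w_k=\alpha_k+\beta_k\xi_k,\qquad \xi_{k+1}=A_k\xi_k+B_kw_k+r_k.$$

Regard the $r_k$ as given inputs to this linear recursion. By (18), the solution without these inputs is $w=-(K_1+zI)^{-1}g$, and the input $r_{k-1}$ adds $-\iota_k(K_k+zI)^{-1}G_kr_{k-1}$. Since $g$, $G_k$, and $r_{k-1}$ are real, the real part of the sum is (15). □

## 4. Error Bounds and Quadratic Convergence

This section shows that (3) suffices for quadratic convergence of $T$ and that, for large $c$, no weaker hypothesis makes $T$ halve the distance to $S$ throughout a neighborhood. The letter $C$ denotes constants that may change from line to line. They may depend on the problem, including $n$, and on $u^*$, $c$, and $\kappa$ unless otherwise stated.

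**Overview of the Proof.** The complex gains may be very large, but only the real parts $R_k$ enter (14) and (15). The first two lemmas show that the new gradient is $O(\rho t^2)$, where $\rho$ bounds the $R_k$. For the shift (11),

$$R_k=K_k(K_k^2+\lambda^2I)^{-1},\qquad \|R_k\|\le 1/(2\lambda).\tag{19}$$

This gives order $3/2$ and hence a limit $\hat u$. The ranks of the blocks $H_k$ may vary along $S$, so only at this point do we examine the spectra, at $\hat u$. Each eigenvalue $\mu$ of $K_k$ turns out to be either $O(t)$ or bounded away from zero. In both cases $\mu/(\mu^2+ct)$ is bounded, and the order rises to 2.

**Lemma 4.1.** Let $\Omega$ be a compact set of policies, and let $\Gamma>0$. There are $\varepsilon,C>0$, depending only on the problem, $\Omega$, and $\Gamma$, with the following property. Suppose that $\bar u\in\Omega$, that the backward run is completed with some shift, and that a number $\rho\ge\max_k\|R_k\|$ satisfies $\rho t\le\varepsilon$ and $\rho^2t\le\Gamma$. Then

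$$\|K_k-H_k\|\le C\rho t,\qquad \|\delta u\|\le C\|s\|,\qquad \|\delta u-s\|\le C\rho\|s\|^2.\tag{20}$$

**Proof.** If $\omega_k\le1$, then (13) bounds $G_k$, and (14) gives $\|\operatorname{Re}p_k-\pi_k\|\le C\rho t$. This is at most 1 for small $\varepsilon$. By backward induction, all $G_k$ are bounded and $\omega_k\le C\rho t$. The first estimate follows from (13).

We have $\|s\|\le\rho t\le\varepsilon$ and $\rho\|s\|\le\Gamma$. We show by forward induction that $\|\delta x_k\|+\|\delta u_k\|\le C\|s\|$. At the first stage, $\delta x_1=0$ and $\delta u_1=s_1$. Suppose that the bound holds through stage $k$. For small $\varepsilon$ these increments are at most 1, so Taylor's theorem gives $\|r_j\|\le C\|s\|^2$ for $j\le k$, and $\|\delta x_{k+1}\|\le C\|s\|$. Block $k+1$ of (15) involves only $r_1,\ldots,r_k$. Therefore,

$$\|\delta u_{k+1}-s_{k+1}\|\le C\rho\|s\|^2\le C\Gamma\|s\|.$$

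This completes the induction and proves the other two estimates. □

For a step of $T$ with $t>0$, we take

$$\rho=\max\{1,\|R_1\|,\ldots,\|R_n\|\}.$$

If the step is unshifted, then $\|M_k^{-1}\|\le1/\kappa$. For $\bar u$ in a compact set, (5)–(8) then bound all $p_k,P_k,\beta_k$, and hence $N_k^{-1}$. From (17) and (19), respectively, we obtain

$$\rho\le C\quad\text{(unshifted step)},\qquad \rho\le\max\{1,(4ct)^{-1/2}\}\quad\text{(shifted step)}.\tag{21}$$

Thus Lemma 4.1 applies to $T$ near any stationary policy, with $\Gamma=\max\{1,1/(4c)\}$.

**Lemma 4.2.** If (3) holds at $u^*$, then, for nonstationary $\bar u$ near $u^*$,

$$\|T(\bar u)-\bar u\|\le Ct,\qquad \|g(T(\bar u))\|\le C\rho t^2\le Ct^{3/2}.\tag{22}$$

**Proof.** Write $K=K_1$ and $R=R_1$, and put $\lambda=0$ if the step is unshifted. In either case, diagonalizing $K$ gives

$$\|KR\|\le1,\qquad \|I-KR\|\le1,\qquad (I-KR)K=\lambda^2R,\qquad RK=KR.$$

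Let $v\in S$ be nearest to $\bar u$, and let $e=\bar u-v$. By (3), $\|e\|\le Ct$, so $g=He+O(t^2)$. By (20),

$$g=Ke+b,\qquad \|b\|\le C\rho t^2.$$

It follows that

$$\|s\|\le\|e\|+\rho\|b\|\le Ct+C\rho^2t^2\le Ct,$$

$$\|g+Ks\|=\|\lambda^2Re+(I-KR)b\|\le C\rho t^2.$$

The first line and (20) give $\|\delta u\|\le Ct$. Finally,

$$g(u^+)=(g+Ks)+(H-K)s+H(\delta u-s)+O(\|\delta u\|^2).$$

Each term is $O(\rho t^2)$, and $\rho\le(\Gamma/t)^{1/2}$. □

**Lemma 4.3.** Fix a policy $\hat u$ and a number $D>0$. There is a constant $\hat C$ such that $\max_k\|R_k\|\le\hat C$ whenever $t>0$ is sufficiently small and

$$\|\bar u-\hat u\|\le Dt,\qquad |\operatorname{Re}z|\le Dt,\qquad (\operatorname{Im}z)^2\ge t/D.$$

**Proof.** Constants in this proof may depend on $\hat u$ and $D$. Choose $\gamma>0$ so that every nonzero eigenvalue of $H_1(\hat u),\ldots,H_n(\hat u)$ has modulus at least $\gamma$.

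Suppose that $\omega_k=O(t)$, as is true for $k=n$. By (13), $G_k$ is bounded and

$$K_k+(\operatorname{Re}z)I=H_k(\hat u)+O(t).$$

Both matrices are real and symmetric. By Weyl's inequality, for small $t$, each eigenvalue $\mu$ of the left side satisfies $|\mu|\le Ct$ or $|\mu|\ge\gamma/2$. The corresponding eigenvalue of $R_k$ has modulus

$$\frac{|\mu|}{\mu^2+(\operatorname{Im}z)^2}\le\max\{CD,\,2/\gamma\}.$$

Thus $R_k$ is bounded. Equation (14) now gives $\operatorname{Re}p_k-\pi_k=O(t)$, and the induction continues to stage $k-1$. □

We can now prove the main result.

**Theorem 4.1.** Let the error bound (3) hold at the stationary policy $u^*$, and let $c>0$ and $\kappa\in(0,\infty]$. There is a neighborhood $U$ of $u^*$ with the following properties.

(a) For every $u^0\in U$, the sequence $u^{l+1}=T(u^l)$ converges to a stationary policy $\hat u$ with $\|\hat u-u^0\|\le Cd(u^0)$. There is a constant $\hat C$, depending on $\hat u$, such that

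$$\|u^{l+1}-\hat u\|\le\hat C\|u^l-\hat u\|^2\qquad\text{for all large }l.$$

(b) For all $\bar u\in U$, $\ d(T(\bar u))\le Cd(\bar u)^{3/2}$.

(c) If $H(u^*)$ is nonsingular, whether definite or not, then $\hat u=u^*$, and $\|T(\bar u)-u^*\|\le C\|\bar u-u^*\|^2$ for all $\bar u\in U$.

**Proof.** By Lemma 4.2, there are a constant $C_1$ and a closed ball of radius $r>0$ about $u^*$ on which (3) and (22) hold, together with

$$\|T(u)-u\|\le C_1\|g(u)\|,\qquad \|g(T(u))\|\le\tfrac12\|g(u)\|.\tag{23}$$

Let $U=\{u:\|u-u^*\|+2C_1\|g(u)\|<r\}$. By (23), $T$ maps $U$ into itself. Since $g$ is locally Lipschitz, $\|g(u)\|\le Cd(u)$ on $U$. Part (b) follows from this inequality, (22), and (3) at $T(\bar u)$.

Put $t_l=\|g(u^l)\|$. Summing (23) shows that $u^l$ converges to some $\hat u\in S$ and that

$$\|u^l-\hat u\|\le2C_1t_l.\tag{24}$$

If some $t_l$ vanishes, the sequence is constant from then on. Otherwise, Lemma 4.3 with $D=\max\{2C_1,1/c\}$ bounds $\rho$ at all sufficiently late shifted steps, and (21) bounds it at the unshifted ones. By (22), $t_{l+1}\le\hat Ct_l^2$ for large $l$. Combining this with (24) and $t_l\le C\|u^l-\hat u\|$ proves (a).

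If $H(u^*)$ is nonsingular, choose $r$ so small that $\|u-u^*\|\le C\|g(u)\|$ on the ball. Then $\hat u=u^*$. After a further reduction of $r$, Lemma 4.3 at $u^*$ and (21) bound $\rho$ for every nonstationary $\bar u\in U$. Hence,

$$\|T(\bar u)-u^*\|\le C\|g(T(\bar u))\|\le Ct^2\le C\|\bar u-u^*\|^2.\qquad\square$$

The hypothesis of Theorem 4.1 cannot be weakened.

**Theorem 4.2.** Let $u^*$ be any stationary policy. There is a number $c_0$ such that, for each $c\ge c_0$ and each $\kappa\in(0,\infty]$, the error bound holds at $u^*$ if and only if

$$d(T(u))\le\tfrac12d(u)\qquad\text{for all }u\text{ near }u^*.\tag{25}$$

**Proof.** Theorem 4.1(b) shows that (3) implies (25). For the converse, let $\Omega$ be the closed unit ball about $u^*$, and let $\Lambda>0$ be a Lipschitz constant of $H$ on $\Omega$. Let $C_0$ be the constant of Lemma 4.1 for $\Omega$ and $\Gamma=1$, which does not depend on $c$ or $\kappa$. Put $c_0=\max\{1,20\Lambda C_0^2\}$.

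Near $u^*$ we have $\|s\|\le\frac12\sqrt{t/c}$. For a shifted step this follows from (19), and for an unshifted step from $\|s\|=O(t)$. If (25) holds, then

$$\tfrac12d(\bar u)\le\|T(\bar u)-\bar u\|\le\tfrac12C_0\sqrt{t/c}.$$

Consequently, for some $r\in(0,1/4]$,

$$\|g(u)\|\ge20\Lambda\,d(u)^2\qquad\text{when }\|u-u^*\|\le4r.\tag{26}$$

We claim that, if $v\in S$ and $\|v-u^*\|\le2r$, then $H(v)$ has no eigenvalue $\mu$ with $0<|\mu|\le4\Lambda r$. Suppose that it has one, with unit eigenvector $a$. Put $\tau=|\mu|/(4\Lambda)\le r$ and $u=v+\tau a$. Then

$$\|g(u)\|\le|\mu|\tau+\tfrac12\Lambda\tau^2=\tfrac92\Lambda\tau^2.$$

On the other hand, every $u'$ with $\|u'-u\|\le\tau/2$ satisfies

$$|a^Tg(u')|\ge\tfrac12|\mu|\tau-\tfrac12\Lambda(3\tau/2)^2=\tfrac78\Lambda\tau^2>0.$$

Thus $d(u)\ge\tau/2$, and (26) gives $\|g(u)\|\ge5\Lambda\tau^2$. This contradiction proves the claim.

Now let $\|u-u^*\|\le r$, and let $v\in S$ be nearest to $u$. Then $d:=d(u)\le r$ and $\|v-u^*\|\le2r$. Write $u-v=e_0+e_1$, with $e_0\in\ker H(v)$ and $e_1$ orthogonal to this kernel. Since $\|g(v+e_0)\|\le\Lambda d^2/2$, inequality (26) gives $d(v+e_0)\le d/2$. Hence $\|e_1\|\ge d/2$. By the claim,

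$$\|g(u)\|\ge4\Lambda r\|e_1\|-\tfrac12\Lambda d^2\ge\tfrac32\Lambda r\,d,$$

which is (3). □

The first corollary recovers the theorem of Ref. 1. The second gives a convenient test for (3).

**Corollary 4.1.** Let $u^*\in S$, and suppose that $H_1(u^*),\ldots,H_n(u^*)$ are nonsingular, as they are when $H(u^*)$ is positive definite. For small $\kappa$, $T$ coincides near $u^*$ with ordinary DDP, which therefore converges quadratically to $u^*$.

**Proof.** Take $\bar u=u^*$ and $z=0$. If $\omega_k=0$, then $K_k=H_k(u^*)$. By Lemma 3.1, $M_k$ is nonsingular and $p_k=\pi_k$. By induction, all pivots are nonsingular at $u^*$. By continuity, they pass the test near $u^*$ when $\kappa$ is small. Since $H(u^*)$ is nonsingular, (3) holds, and Theorem 4.1(c) applies. □

**Corollary 4.2.** Suppose that $S$ contains a $C^1$ submanifold $\mathcal M$ through $u^*$ whose tangent space at $u^*$ is $\ker H(u^*)$. Then $S=\mathcal M$ near $u^*$, the error bound holds, and Theorem 4.1 applies.

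**Proof.** For $u$ near $u^*$, let $v$ be a nearest point of $\mathcal M$, and let $e=u-v$. The vector $e$ is orthogonal to the tangent space at $v$, which tends to $\ker H(u^*)$ as $u\to u^*$. Hence $\|H(u^*)e\|\ge\gamma\|e\|$ for a fixed $\gamma>0$. Since $g(u)=H(u^*)e+o(\|e\|)$, we obtain $\|g(u)\|\ge\frac12\gamma\operatorname{dist}(u,\mathcal M)$ near $u^*$. □

**Remark 4.1.** Let $u^*$ be a local minimizer, and let $S_0$ be the set of local minimizers with the same cost. For $C^2$ functions, the following conditions near $u^*$ are equivalent, up to the value of $\gamma>0$ (Ref. 14):

$$\|g(u)\|^2\ge\gamma\,(V(u)-V(u^*)),\qquad V(u)-V(u^*)\ge\gamma\operatorname{dist}(u,S_0)^2,\qquad \|g(u)\|\ge\gamma\operatorname{dist}(u,S_0).$$

Since $S_0\subset S$, Theorem 4.1 covers every minimizer with quadratic growth or the Polyak–Łojasiewicz property.

## 5. Examples and the Choice of Shift

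The three examples have two stages, with

$$x_1=0,\qquad x_2=u_1+\tfrac12u_1^2,\qquad L_1=0,\qquad L_2=x_2u_2+\tfrac12q\,u_2^2.\tag{27}$$

They differ in the choice of $q$. We write $y=\bar x_2$ and $B=1+\bar u_1$, so that $B^2=1+2y$.

**Example 5.1. Failure of Ordinary DDP.** Let $q=x_2^2$. The origin is stationary, with the nonsingular Hessian

$$H(0)=\begin{bmatrix}0&1\\1&0\end{bmatrix}.\tag{28}$$

Take $z=0$ and $\bar u$ near the origin. The last pivot is $y^2$, so the step is undefined if $y=0$. Otherwise, with $v=\bar u_2$ and $m=1+yv$,

$$\alpha_2=-\frac my,\qquad \beta_2=-\frac{1+2yv}{y^2},\qquad p_2=-\frac{m^2}y,\qquad P_2=-\frac{m(1+3yv)}{y^2}.$$

It follows that

$$\alpha_1=-\frac{Bmy}{my+B^2(1+3yv)},\qquad
\delta x_2=B\alpha_1+\tfrac12\alpha_1^2=-y+\tfrac32y^2+2y^2v+O(|y|^3),$$

and therefore

$$u_2^+=v+\alpha_2+\beta_2\,\delta x_2=-\tfrac32+O(|y|).$$

Thus no infinite sequence of ordinary DDP iterates converges to the origin. Theorem 4.1 of Ref. 1 is worded for stationary policies, and this example shows that its standing assumption of a minimum cannot simply be dropped. The iteration $T$ converges quadratically here, by our Theorem 4.1(c).

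**Example 5.2. Effect of the Shift.** Let $q=x_2$, so that (28) still holds, and take $\bar u_2=0$. Then $g=(0,y)$ and $t=|y|$. Let $\bar q$ be the nominal value of $q$, and put $\theta=\operatorname{Re}\,(\bar q+z)^{-1}$. We have

$$R_2=\theta,\qquad G_2=1,\qquad r_1=\tfrac12\delta u_1^2,\qquad K_1=\begin{bmatrix}-\theta y&B\\B&\bar q\end{bmatrix}.$$

With $\Delta=(z-\theta y)(\bar q+z)-B^2$, formula (15) becomes

$$\delta u_1=\operatorname{Re}\frac{By}\Delta,\qquad u_2^+=\operatorname{Re}\frac{(\theta y-z)y}\Delta-\tfrac12\theta\,\delta u_1^2.$$

Suppose that $|\bar q|+|z|=O(\sqrt t)$ and $\operatorname{Re}z=O(t)$ as $\bar u\to0$. Since $|\theta(\bar q+z)|\le1$, we have $\Delta=-1+O(t)$. Hence,

$$u_2^+=-\left(\tfrac32+O(t)\right)\theta t^2+O(t^2).\tag{29}$$

**Example 5.3. Sharpness of the Uniform Estimate.** Let $q$ be an additional control at the second stage. The $q$-axis is stationary and equals $\ker H(0)$. By Corollary 4.2, it coincides with $S$ near the origin, and (3) holds.

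Take $\bar u_1\ne0$, $\bar u_2=0$, and $\bar q=\sqrt{c|y|}$. Then $t=|y|$ and $d(\bar u)=|\bar u_1|\sim t$. The unshifted last pivot is singular, so $T$ uses (11). All first and second derivatives involving $q$ vanish at $\bar u$, and the calculation leading to (29) applies with $\theta=1/(2\sqrt{ct})$. Since $u_2=0$ on $S$,

$$d(T(\bar u))\ge|u_2^+|\sim\frac3{4\sqrt c}\,d(\bar u)^{3/2}.$$

The exponent in Theorem 4.1(b) is thus best possible, although each sequence started near the origin converges quadratically.

Example 5.2 leads to a complete description of the successful shifts. Given a function $\zeta:(0,\infty)\to\mathbb C$, consider the step (5)–(10) with $z=\zeta(t)$. Call $\zeta$ a *quadratic rule* if the following holds for every problem and every stationary $u^*$ with nonsingular Hessian: the step is defined for all $\bar u\ne u^*$ near $u^*$, and $\|u^+-u^*\|=O(\|\bar u-u^*\|^2)$.

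**Theorem 5.1.** The function $\zeta$ is a quadratic rule if and only if, for some $D>0$ and all small $t>0$,

$$|\operatorname{Re}\zeta(t)|\le Dt,\qquad t/D\le(\operatorname{Im}\zeta(t))^2\le Dt.\tag{30}$$

**Proof.** Assume (30), and let $H(u^*)$ be nonsingular, so that $t$ and $\|\bar u-u^*\|$ are comparable. The step is defined by Lemma 3.1, and the $R_k$ are bounded by Lemma 4.3. Lemma 4.1 gives $\delta u=s+O(t^2)$ and

$$K:=K_1+(\operatorname{Re}z)I=H(u^*)+O(t).$$

Thus $R_1=K(K^2+(\operatorname{Im}z)^2I)^{-1}=H(u^*)^{-1}+O(t)$, and $\delta u=u^*-\bar u+O(t^2)$.

Conversely, let $\zeta$ be a quadratic rule. For the two one-stage problems $V(u)=\sigma u^2/2$, $\sigma=\pm1$, the step from $\bar u=t$ gives

$$u^+=t\,\frac{\sigma\operatorname{Re}z+|z|^2}{|\sigma+z|^2}.$$

Both values must be $O(t^2)$. Taking, for each $t$, the sign with $\sigma\operatorname{Re}z\ge0$, we find that

$$|\operatorname{Re}z|+|z|^2\le Ct(1+|z|)^2.$$

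Hence $z\to0$ and $|\operatorname{Re}z|+|z|^2=O(t)$, which gives both upper bounds in (30).

Formula (29) now applies to Example 5.2 and forces $\theta=O(1)$. Choose $y=\pm t$ with $y\operatorname{Re}z\ge0$. Then

$$|\theta|=\frac{t+|\operatorname{Re}z|}{(t+|\operatorname{Re}z|)^2+(\operatorname{Im}z)^2}\ge\frac t{Ct^2+(\operatorname{Im}z)^2}.$$

Boundedness of $\theta$ gives the lower bound in (30). □

## 6. Modifications for Constraints and Distant Starting Policies

Suppose that finitely many scalar constraints

$$h_j=0\quad(j\in\mathcal E),\qquad h_j\le0\quad(j\in\mathcal I)$$

are imposed. Each $h_j$ has locally Lipschitz second derivatives and depends on the state and control of one stage. It may depend on the state alone. Through (1), we regard it as a function of $u$. Put

$$\mathcal L(u,\nu)=V(u)+\sum_j\nu_jh_j(u),$$

$$\chi(u,\nu)=\|\nabla_u\mathcal L(u,\nu)\|+\sum_{j\in\mathcal E}|h_j(u)|+\sum_{j\in\mathcal I}|\min\{\nu_j,-h_j(u)\}|.$$

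Let $(u^*,\nu^*)$ be a Karush–Kuhn–Tucker (KKT) pair, that is, a zero of $\chi$. A direction $a$ is *critical* if $\nabla h_j(u^*)^Ta=0$ whenever $j\in\mathcal E$ or $\nu_j^*>0$, and $\nabla h_j(u^*)^Ta\le0$ for the other active constraints. *Second-order sufficiency* means that $a^T\mathcal L_{uu}(u^*,\nu^*)a>0$ for every nonzero critical $a$.

Given a starting pair $(u^0,\nu^0)$, fix the set

$$\mathcal A=\mathcal E\cup\{j\in\mathcal I:h_j(u^0)\ge-\chi(u^0,\nu^0)^{1/2}\}.\tag{31}$$

For each $j\in\mathcal A$, append $\nu_j$ to the control of the corresponding stage, and add $\nu_jh_j$ to the loss of that stage. This gives an enlarged problem of the form (1)–(2), to which we apply $T$.

The identification rule (31) follows Facchinei, Fischer, and Kanzow (Ref. 15), and the reduction to equalities follows Izmailov and Solodov (Ref. 16). Estimate (32) below is also known (see Refs. 16 and 17), and we include its short proof. What Theorem 4.1 adds is that DDP can solve the enlarged problem, whose Hessian and pivots may all be singular.

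**Corollary 6.1.** Suppose that second-order sufficiency holds at the KKT pair $(u^*,\nu^*)$. If $(u^0,\nu^0)$ is close enough to this pair, then the iterates of $T$ for the enlarged problem, started at $(u^0,\nu^0_{\mathcal A})$, converge quadratically to a pair $(u^*,\hat\nu_{\mathcal A})$.

**Proof.** We first show that, near $(u^*,\nu^*)$,

$$\|u-u^*\|\le C\chi(u,\nu).\tag{32}$$

If not, there are pairs $(u^l,\nu^l)\to(u^*,\nu^*)$ with $\varepsilon_l=\|u^l-u^*\|>0$, $\chi(u^l,\nu^l)=o(\varepsilon_l)$, and $(u^l-u^*)/\varepsilon_l\to a$. Then $\nabla h_j(u^*)^Ta$ is zero for equalities and nonpositive for active inequalities.

If an inequality is inactive, or is active with $\nabla h_j(u^*)^Ta<0$, then $-h_j(u^l)$ eventually exceeds a positive multiple of $\varepsilon_l$. This forces $\nu_j^l=o(\varepsilon_l)$ and $\nu_j^*=0$. Hence $a$ is critical, and $(\nu_j^l-\nu_j^*)\nabla h_j(u^*)^Ta=o(\varepsilon_l)$ for every $j$. Taylor expansion gives

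$$o(\varepsilon_l)=a^T\nabla_u\mathcal L(u^l,\nu^l)=\varepsilon_l\,a^T\mathcal L_{uu}(u^*,\nu^*)a+o(\varepsilon_l),$$

contrary to second-order sufficiency. This proves (32).

By (32), an active constraint satisfies $|h_j(u^0)|\le C\chi\le\chi^{1/2}$ for nearby starting pairs. An inactive constraint stays below a negative constant. Thus $\mathcal A$ is exactly the active set.

Let $Z$ be the Jacobian of the active constraints at $u^*$. The pair $(u^*,\nu^*_{\mathcal A})$ is stationary for the enlarged problem, with Hessian

$$\begin{bmatrix}\mathcal L_{uu}&Z^T\\Z&0\end{bmatrix}.$$

If $(a,b)$ lies in its kernel, then $Za=0$ and $a^T\mathcal L_{uu}a=0$, so $a=0$. The kernel is therefore $\{0\}\times\ker Z^T$. Every pair $(u^*,\nu^*_{\mathcal A}+b)$ with $Z^Tb=0$ is stationary. Corollary 4.2 applies to this affine set, and Theorem 4.1(a) gives a limit belonging to it. □

The rate in Corollary 6.1 refers to the policy and multipliers together. The policy always tends to $u^*$, but an inequality multiplier with $\nu_j^*=0$ need not have a nonnegative limit.

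We return to (1)–(2). Far from $S$, the shift can also serve as a step-size control. Stop if $Hg=0$. Otherwise, accept $T(\bar u)$ if it at least halves the gradient norm. If it does not, try (5)–(10) with $z=i\lambda$ for $\lambda=1,2,4,\ldots$, and accept the first $u^+$ satisfying

$$\|g(u^+)\|^2\le t^2-\lambda^{-2}\|Hg\|^2.\tag{33}$$

**Corollary 6.2.** Each of these searches is finite. If the procedure generates an infinite sequence, then every cluster point satisfies $H(u)g(u)=0$. If some cluster point is a stationary policy at which (3) holds, then the whole sequence converges to it quadratically.

**Proof.** Let $\bar u$ range over a compact set, and let $\lambda\to\infty$. Lemma 4.1 with $\rho=1/(2\lambda)$ shows that the $K_k$ are bounded. By (19), $R_k=\lambda^{-2}K_k+O(\lambda^{-4})$. A second application of the lemma, with $\rho=O(\lambda^{-2})$, gives $\delta u=-\lambda^{-2}Hg+O(\lambda^{-4})$. Hence,

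$$\|g(u^+)\|^2=t^2-2\lambda^{-2}\|Hg\|^2+O(\lambda^{-4}).$$

Near any point with $Hg\ne0$, the search therefore ends with a uniformly bounded $\lambda$. Every accepted step from a small neighborhood of that point reduces $t^2$ by at least a fixed positive amount. Since $t$ never increases, the point is not a cluster point.

If a stationary cluster point satisfies (3), some iterate enters its neighborhood $U$ from Theorem 4.1. By (23), all later steps of $T$ are accepted, and Theorem 4.1(a) applies. □

## 7. Conclusions

With an imaginary shift of order $\|\nabla V\|^{1/2}$ as a safeguard, DDP converges locally and quadratically under the error bound alone, and it keeps its stagewise cost and its feedback on the exact state. For large $c$, the error bound is also necessary for the local contraction (25). Among shifts determined by the gradient norm, those in (30) are the only quadratic rules.

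The iteration seeks stationary policies and does not distinguish minima from saddle points. Its constants depend on the number of stages and, for nonisolated solutions, the quadratic constant depends on the limit. We have not studied its behavior in finite-precision arithmetic.

## References

1. MURRAY, D. M., and YAKOWITZ, S. J., *Differential Dynamic Programming and Newton's Method for Discrete Optimal Control Problems*, Journal of Optimization Theory and Applications, Vol. 43, pp. 395–414, 1984.
2. MAYNE, D. Q., *A Second-Order Gradient Method for Determining Optimal Trajectories of Nonlinear Discrete-Time Systems*, International Journal of Control, Vol. 3, pp. 85–95, 1966.
3. LIAO, L. Z., and SHOEMAKER, C. A., *Convergence in Unconstrained Discrete-Time Differential Dynamic Programming*, IEEE Transactions on Automatic Control, Vol. 36, pp. 692–706, 1991.
4. PANTOJA, J. F. A. DE O., *Differential Dynamic Programming and Newton's Method*, International Journal of Control, Vol. 47, pp. 1539–1553, 1988.
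5. DUNN, J. C., and BERTSEKAS, D. P., *Efficient Dynamic Programming Implementations of Newton's Method for Unconstrained Optimal Control Problems*, Journal of Optimization Theory and Applications, Vol. 63, pp. 23–38, 1989.
6. DI, B., and LAMPERSKI, A., *Differential Dynamic Programming for Nonlinear Dynamic Games*, arXiv:1809.08302, 2018.
7. PAVLOV, A., SHAMES, I., and MANZIE, C., *Interior Point Differential Dynamic Programming*, arXiv:2004.12710, 2020.
8. XU, M., GOULD, S., and SHAMES, I., *Line-Search Filter Differential Dynamic Programming for Optimal Control with Nonlinear Equality Constraints*, arXiv:2504.08278, 2025.
9. PARILLI, M., MARTINEZ, S., and MASTALLI, C., *Endpoint-Explicit Differential Dynamic Programming via Exact Resolution*, arXiv:2503.03897, 2025.
10. ROULET, V., SRINIVASA, S., FAZEL, M., and HARCHAOUI, Z., *On Global and Local Convergence of Iterative Linear Quadratic Optimization Algorithms for Discrete Time Nonlinear Control*, Journal of Machine Learning Research, Vol. 26, No. 107, pp. 1–85, 2025.
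11. YAMASHITA, N., and FUKUSHIMA, M., *On the Rate of Convergence of the Levenberg–Marquardt Method*, Computing Supplementa, Vol. 15, pp. 239–249, 2001.
12. FAN, J. Y., and YUAN, Y. X., *On the Quadratic Convergence of the Levenberg–Marquardt Method without Nonsingularity Assumption*, Computing, Vol. 74, pp. 23–39, 2005.
13. FORSBERG, N., and MALMQVIST, P. Å., *Multiconfiguration Perturbation Theory with Imaginary Level Shift*, Chemical Physics Letters, Vol. 274, pp. 196–204, 1997.
14. REBJOCK, Q., and BOUMAL, N., *Fast Convergence to Non-Isolated Minima: Four Equivalent Conditions for $C^2$ Functions*, Mathematical Programming, Vol. 213, pp. 151–199, 2025.
15. FACCHINEI, F., FISCHER, A., and KANZOW, C., *On the Accurate Identification of Active Constraints*, SIAM Journal on Optimization, Vol. 9, pp. 14–32, 1998.
16. IZMAILOV, A. F., and SOLODOV, M. V., *Newton-Type Methods for Optimization Problems without Constraint Qualifications*, SIAM Journal on Optimization, Vol. 15, pp. 210–228, 2004.
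17. HAGER, W. W., and GOWDA, M. S., *Stability in the Presence of Degeneracy and Error Estimation*, Mathematical Programming, Vol. 85, pp. 181–192, 1999.
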